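\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\hull}{\operatorname{hull}}

\begin{document}
\title{\LARGE Joint Screening of Fixed Order with Almost Linearly Many Groups\\ under Arbitrary Collinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Screening by canonical correlation finds covariates that matter only jointly. Without a natural ordering of the $p$ covariates, it examines all $\binom pk$ groups of size $k$. We prove that, for each fixed $k$ and every covariance matrix, there are $p^{1+o(1)}$ such groups with the following property: every linear combination of $k$ covariates has canonical correlation at least $p^{-o(1)}$ with one of them. The best previous bound for general covariances used $O(p^{k-1/2})$ features and lost a logarithmic factor in the correlation. We apply the result to elliptical copula regression with known covariate transformations and at most $k$ active covariates. A procedure based on Kendall's tau has the sure screening property with $p^{o(1)}$ observations, provided that deleting any active covariate lowers the population $R^2$ by a fixed amount. The covariance, the generator and the response transformation are unknown, and no eigenvalue bound is assumed. The groups are computed once, without the response, in time $p^{k+O(1)}$. Each response then costs $p^{1+o(1)}$. Under the Exponential Time Hypothesis, finding such groups from the covariance matrix requires time $p^{\Omega(k)}$.

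\section{Introduction}

Feature screening makes a regression with very many covariates manageable by computing a small number of simple statistics. Sure independence screening \cite{FL} and its rank version \cite{LPZZ} use $p$ marginal correlations, and so miss covariates whose effect is only joint. Kong et al.\ \cite{Kong} rank the canonical correlations between the response and groups of $k$ covariates. He, Zhang, Ji and Zhang \cite{He} carry this method over to the Elliptical Copula Regression (ECR) model by means of Kendall's tau.

Groups of the full size $k$ can be necessary. Take independent standard normal variables $\xi_j$, and put $X_1=\xi_1$ and $X_j=\xi_{j-1}+\eta\xi_j$ for $2\le j\le k$. Then $\xi_k$ is a linear combination of $X_1,\dots,X_k$, yet its canonical correlation with every proper subset of them is $O(\eta)$ as $\eta\to0$. To avoid examining all $\binom pk$ groups, \cite{He} restricts attention to neighbours in a natural index of the covariates. The case without such an index is left open there, with the suggestion to cluster the covariates first. Clustering by canonical correlation is studied in \cite{BRGZ}. The underlying question is whether a short adequate list of groups exists at all for a general covariance matrix.

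Kelner, Koehler, Meka and Rohatgi \cite[Question 2.2]{KKMR23} pose this question in the following form. How many linear features are needed so that every $k$-sparse combination of the covariates is noticeably correlated with one of them? For an arbitrary covariance they obtain $O(p^{k-1/2})$ features and correlation of order $1/(k^{3/2}\log p)$. To our knowledge this is the best general bound. Much stronger results are known under a bound on the condition number, or with few outlying eigenvalues or latent factors \cite{KKMR23,KKMR24}, for dependency graphs of small treewidth \cite{KKMR21}, and for a randomly chosen support \cite{CMS}.

This paper makes two contributions. First, we show that for fixed $k$ the exponent is $1$, once a loss of $p^{o(1)}$ in the correlation is allowed. For every covariance matrix and every $\nu\in(0,1/2]$, there are $Kp^{1+\nu}$ groups that achieve correlation $1/K$, where
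\[
K=\exp\{(\nu^{-1}\log\log p)^{C_k}\}
\]
and $C_k$ depends only on $k$. There are also $Kp^{1+\nu}$ standardized linear features in which every standardized $k$-sparse combination has an exact expansion, with at most $K$ terms and $\ell_1$ norm at most $K$. Second, we derive a sure screening procedure for the ECR model that needs no natural index, no marginal correlation and no eigenvalue bound. It assumes at most $k$ active covariates, known covariate transformations, and a lower bound on the unique contribution of each active covariate. Building its list costs $p^{k+O(1)}$, so the computational gain arises when many responses share the same covariates. Our correlation bound is weaker than the logarithmic one in \cite{KKMR23}, and we make no claim for growing $k$.

The proof regards a family of sparse combinations as a matrix with $k$ nonzero entries per row. We pass to a subfamily in which certain random walks mix rapidly. After reweighting the rows, we show that the small singular values are accounted for by low-dimensional spaces attached to clusters of rows.

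We use the following notation. For a vector $\theta$, $|\theta|_0$ is the number of nonzero entries and $|\theta|_1$ is the $\ell_1$ norm. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector and the operator norm of a matrix. We write $\preceq$ for the semidefinite order, $M_+$ for the positive part of a number or a symmetric matrix, and $[k]=\{1,\dots,k\}$. Constants in $O(\cdot)$ may depend on $k$.

Section 2 describes the model and the procedure. Section 3 states the theorems, and Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Methodology}

\subsection{Elliptical Copula Regression Model}

\begin{definition}[ECR model \cite{He}]
The vector $(Y,X_1,\dots,X_p)$ follows the ECR model if, for strictly increasing functions $f_0,\dots,f_p$,
\[
\tilde Z=(\tilde Y,\tilde X_1,\dots,\tilde X_p)^\top=(f_0(Y),f_1(X_1),\dots,f_p(X_p))^\top\overset d=\zeta\,\Sigma^{1/2}\mathbf U .
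\]
Here $\Sigma$ is a positive definite correlation matrix, $\mathbf U$ is uniform on the unit sphere, and $\zeta>0$ is independent of $\mathbf U$.
\end{definition}

We give linear combinations the inner product $\langle c^\top\tilde Z,c'^\top\tilde Z\rangle=c^\top\Sigma c'$, so that $\zeta$ needs no moments. The regression function $g^*=\sum_j\beta_j\tilde X_j$ is the projection of $\tilde Y$ on the span of the covariates. The active set is $\cM_*=\{j:\beta_j\ne0\}$.

A \emph{$k$-combination} is a unit vector in the span of at most $k$ of the $\tilde X_j$. The canonical correlation between a unit vector and a group $J\subset[p]$ is the norm of its projection on the span of $\{\tilde X_j:j\in J\}$. For a list $\cL$ of unit vectors, put
\[
\hull_R(\cL)=\Big\{\sum_{u\in\cL}\theta_uu:\ |\theta|_1\le R\Big\}.
\]

\subsection{Screening with a Short List of Groups}

We observe $n$ independent copies of $(Y,X)$ and suppose that $f_1,\dots,f_p$ are known. The procedure has tuning parameters $n_0,q,r,R,\delta$, whose values are given in the proof of Theorem \ref{thm:screen}.

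\subsubsection{Kendall's tau for Linear Combinations}

For any two unit linear combinations $u,v$ of $\tilde Z$, Kendall's tau satisfies $\langle u,v\rangle=\sin\{\frac\pi2\tau(u,v)\}$ \cite{LMS}. We estimate this inner product by $\sin\{\frac\pi2\hat\tau(u,v)\}$, where $\hat\tau$ is the sample Kendall's tau. The estimate does not require the scales of $u$ and $v$. If $v=\tilde Y$, it does not require $f_0$ either. We extend the estimates bilinearly to formal linear combinations.

\subsubsection{Greedy Fit}

Given a unit vector $v$, a list $\cL$ and a radius $R$, the \emph{greedy fit} is the following Frank--Wolfe iteration \cite{Jaggi}. Start from $g_0=0$. At step $l$, choose $u_l\in\pm\cL$ to maximize the estimate of $\langle v-g_l,u_l\rangle$, and set
\[
g_{l+1}=\frac{l}{l+2}\,g_l+\frac{2}{l+2}\,Ru_l .
\]
Stop after $\lceil16R^2/\delta^2\rceil$ steps.

\subsubsection{Construction of the List}

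Set aside $n_0$ batches of $k-1$ observations. All values of $\hat\tau$ are computed from the remaining observations. For each group $J$ of size $k$ and each batch, take a nonzero linear combination of $\{\tilde X_j:j\in J\}$ that vanishes on the batch. Its unit multiple is called a \emph{candidate}.

Start with $\cL$ empty and repeat the following two operations $r$ times.
\begin{enumerate}
\item Move $q$ randomly chosen candidates to $\cL$, or all of them if fewer remain.
\item For each remaining candidate $v$, compute its greedy fit $g$ with radius $R$. Discard $v$ if the estimate of $\|v-g\|^2$ is at most $4\delta^2$.
\end{enumerate}
Each member of $\cL$ determines a group of at most $k$ covariates, and the groups may overlap. The response has not been used so far.

\subsubsection{Screening procedure}

Compute the greedy fit of $\tilde Y$ with list $\cL$ and radius $2\sqrt k\,R$. The screened set $\hat\cM$ is the union of the groups chosen during this fit.

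\section{Theoretical properties}

Throughout, $k\ge1$, $p\ge\max(16,k)$ and $0<\nu\le1/2$. We put
\[
G=(\nu^{-1}\log\log p)^{C_k},
\]
where $C_k$ is a sufficiently large constant that depends only on $k$. For fixed $k$, the choice $\nu=1/\log\log p$ makes both $p^\nu$ and $e^G$ equal to $p^{o(1)}$.

The first two theorems concern the covariates alone. They hold for arbitrary vectors $\tilde X_1,\dots,\tilde X_p$ in a real Hilbert space, and hence for every covariance matrix, singular or not.

\begin{theorem}\label{thm:features}
There are at most $e^Gp^{1+\nu}$ unit vectors $z_l$ in the span of the covariates such that every $k$-combination can be written as
\[
v=\sum_l\theta_lz_l,\qquad |\theta|_0\le e^G,\qquad|\theta|_1\le e^G .
\]
\end{theorem}

In the terminology of \cite{KKMR23}, the $z_l$ form a $(k,e^G)$-$\ell_1$-representation. Since $1=\sum_l\theta_l\langle v,z_l\rangle$, every $k$-combination has absolute correlation at least $e^{-G}$ with some $z_l$. For orthonormal covariates, Bessel's inequality shows that this requires at least $e^{-2G}p$ vectors. The exponent $1$ is therefore optimal.

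The features $z_l$ may involve many covariates. The next theorem uses only groups of size $k$.

\begin{theorem}\label{thm:groups}
For every $0<\delta\le1/2$ there is a list $\cL$ of at most $\delta^{-G}p^{1+\nu}$ $k$-combinations such that every $k$-combination is within distance $\delta$ of $\hull_{\delta^{-G}}(\cL)$. In particular, there are at most $2^Gp^{1+\nu}$ groups of size at most $k$ such that every $k$-combination has canonical correlation at least $2^{-G-1}$ with one of them.
\end{theorem}

These groups take the place of the neighbourhoods in \cite{He}. For the sampling theory we need three assumptions. Let $d_j$ be the distance from $\tilde X_j$ to the span of the other covariates.

\medskip
\textbf{Assumption 1} The ECR model holds and $|\cM_*|\le k$.

\medskip
\textbf{Assumption 2} The transformations $f_1,\dots,f_p$ are known.

\medskip
\textbf{Assumption 3} For a given $0<\rho\le1/2$, we have $|\beta_j|d_j\ge\rho$ for all $j\in\cM_*$.

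\medskip
Assumption 2 holds in the linear model and in the transformation model $f_0(Y)=X^\top\beta+\epsilon$. Assumption 3 says that deleting an active covariate lowers the population $R^2$ by at least $\rho^2$. It permits arbitrarily strong collinearity. In the example of the Introduction, with $g^*$ a fixed nonzero multiple of $\xi_k$, it holds with a fixed $\rho$ as $\eta\to0$.

\begin{theorem}\label{thm:screen}
Suppose that Assumptions 1--3 hold and $n\ge\rho^{-G}$. There are tuning parameters, depending only on $k,\nu,p,\rho$, for which the procedure of Section 2.2 satisfies
\[
\mathbb P(\cM_*\subset\hat\cM)\ge1-\frac3p,\qquad|\hat\cM|\le\rho^{-G/2}\le\sqrt n,\qquad|\cL|\le\rho^{-G}p^{1+\nu}.
\]
Constructing the list takes $O(n^4p^{k+1+\nu})$ arithmetic operations. Screening a response then takes $O(n^3p^{1+\nu})$.
\end{theorem}

Here $\Sigma$, $f_0$ and the law of $\zeta$ are unknown. For fixed $k$ and $\rho$, and $\nu=1/\log\log p$, a sample of size $p^{o(1)}$ suffices. The dimension may thus grow faster than any power of $n$, although the theorem does not reach the regime $\log p\asymp n^\xi$.

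When the correlation matrix of the covariates is known, Theorem \ref{thm:features} allows much weaker signals.

\begin{theorem}\label{thm:known}
Suppose that Assumptions 1 and 2 hold, that the correlation matrix of the covariates is known, and that the features $z_l$ of Theorem \ref{thm:features} are given. Let $\hat\theta$ minimize
\[
\Big\|\sum_l\theta_lz_l\Big\|^2-2\sum_l\theta_l\sin\{\tfrac\pi2\hat\tau(Y,z_l)\}\quad\text{over }|\theta|_1\le e^G,
\]
and write $\hat g=\sum_l\hat\theta_lz_l=\sum_j\hat\beta_j\tilde X_j$. If $0<\rho\le1/2$ and $n\ge e^{3G}\rho^{-4}$, then $\|\hat g-g^*\|<\rho/2$ with probability at least $1-1/p$. If Assumption 3 also holds, then on this event $\cM_*=\{j:|\hat\beta_j|d_j>\rho/2\}$.
\end{theorem}

For fixed $k$ and $p$ polynomial in $n$, this covers signals $\rho=n^{-\kappa}$ with any $\kappa<1/4$. Our last theorem shows that the exponent in the cost of finding the groups has to grow linearly with $k$.

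\begin{theorem}\label{thm:hard}
Assume the Exponential Time Hypothesis. There is $c>0$ such that, for every sufficiently large $k$, no deterministic algorithm solves the following problem in time $O(p^{ck})$. The input is a $p\times p$ covariance matrix with rational entries of $O(\log p)$ bits. The output is a list of groups of size at most $k$ such that every $k$-combination has canonical correlation at least $1/p$ with one of them.
\end{theorem}

\section{Discussion}

For a fixed group size, every covariance matrix has an almost linear system of overlapping neighbourhoods that detects all sparse signals, up to a factor $p^{o(1)}$. The constant $C_k$ comes from a non-quantitative step of the proof. We therefore make no claim about performance at practical sample sizes and report no numerical study.

Several questions remain. We do not know whether $e^G$ can be replaced by a power of $\log p$, or by a constant depending on $k$ and $\nu$. Theorem \ref{thm:hard} concerns groups of size $k$, and it does not exclude a fast construction of the features in Theorem \ref{thm:features}. Finally, Theorems \ref{thm:features} and \ref{thm:groups} apply to the latent correlation matrix of any ECR model, but our sampling results need known covariate transformations. With unknown transformations, estimation error in the margins can hide a nearly exact linear relation.

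\section*{Appendix: Proof of Main Theorems}

We begin with four lemmas. Fix a constant $b\ge k$, depending only on $k$, large enough that every family used below has at most $p^b$ members. Put
\[
\gamma=\frac{\nu}{2^kb},\qquad H=2^{k+1}(2+b\log_2p),\qquad t=1+\lceil4\gamma^{-1}\log\log p^b\rceil .
\]
A function of $(k,\nu,p)$ is called \emph{moderate} if it is at most $\exp\{(\nu^{-1}\log\log p)^C\}$ for some $C$ depending only on $k$. The quantity $H^{1/\gamma}$ is moderate. Sums, products and $t$-th powers of moderate quantities are moderate.

Let $(v_a)_{a\in\cF}$ be a family of $k$-combinations of size $1\le N\le p^b$, and write
\[
v_a=\sum_{j=1}^kw_j(a)\tilde X_{J_j(a)} .
\]
The letters $A,B,B'$ always denote nonempty subsets of $[k]$. For $\Omega\subset\cF$, join $a,a'\in\Omega$ if $J_j(a)=J_j(a')$ for some $j\in A$. The connected components of this graph are the \emph{$A$-cells} of $\Omega$. If $B\subset A$, every $B$-cell lies in an $A$-cell.

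The first two lemmas adapt an idea of Arora, Barak and Steurer \cite{ABS}: after small non-expanding sets are removed, few large eigenvalues remain.

\begin{lemma}\label{lem:reg}
There are a nonempty $\Omega\subset\cF$ and numbers $m_A\in[N/p^{1+\nu},N]$ with the following properties. Every $A$-cell of $\Omega$ has size between $m_A/H^{1/\gamma}$ and $m_A$. If $U$ is a union of $B$-cells and $U'$ is a union of $B'$-cells, then
\begin{equation}\label{eq:reg}
|U\cap U'|\le H\,|U\cup U'|\left(\frac{|U\cup U'|}{m_{B\cup B'}}\right)^{\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $\Omega'\subset\cF$, let $m_A(\Omega')$ be the largest size of an $A$-cell of $\Omega'$, and put
\[
\Phi(\Omega')=|\Omega'|\prod_Am_A(\Omega')^{-\gamma}.
\]
Let $\Omega^*$ maximize $\Phi$ and set $m_A=m_A(\Omega^*)$. Then $|\Omega^*|\ge\Phi(\cF)\ge N^{1-2^k\gamma}\ge N/p^\nu$. Each $J_j$ takes at most $p$ values, so $m_A\ge N/p^{1+\nu}$.

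Keep the numbers $m_A$ fixed and start from $\Omega^*$. Whenever the cells of the current set give a violation of (\ref{eq:reg}), delete $U\cup U'$. Suppose that everything is eventually deleted. Classify the deletions by $A=B\cup B'$ and by the power of two $u$ with $u/2<|U\cup U'|\le u$. There are at most $H/2$ classes, so one class $(A,u)$ deletes at least $2|\Omega^*|/H$ elements. Let $\Omega'$ be the union of the sets $U\cap U'$ in this class. Then
\[
|\Omega'|>H\Big(\frac u{2m_A}\Big)^\gamma\,\frac{2|\Omega^*|}H\ge|\Omega^*|\Big(\frac u{m_A}\Big)^\gamma .
\]
Any current element that shares a value of $J_j$, $j\in A$, with an element of $U\cap U'$ belongs to $U\cup U'$ and is deleted at the same time. Hence no $A$-cell of $\Omega'$ meets two of the sets $U\cap U'$, and $m_A(\Omega')\le u$. The other maximal cell sizes do not increase. Thus $\Phi(\Omega')>\Phi(\Omega^*)$, a contradiction.

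The deletions therefore stop at a nonempty set $\Omega$ satisfying (\ref{eq:reg}). Taking $B=B'=A$ and $U=U'$ a single cell gives the lower bound on cell sizes.
\end{proof}

From now on, cells are those of this $\Omega$. Let $E_A(a,a')=1/m_A$ if $a$ and $a'$ lie in the same $A$-cell, and $E_A(a,a')=0$ otherwise. This matrix is symmetric, has row sums at most one, and satisfies $E_A^2\le E_A$ entrywise. A real or complex matrix $M$ indexed by $\Omega$ is \emph{$(A,\lambda)$-flat} if $|M(a,a')|\le\lambda E_A(a,a')$ for all $a,a'$. A \emph{contraction} is a matrix of norm at most one.

\begin{lemma}\label{lem:prod}
Let $0<\eta<1$. Let $M_1$ be a $(B,\lambda)$-flat contraction and $M_2$ a $(B',\lambda)$-flat contraction. Then $M_1M_2$ is within $\eta$, in operator norm, of a $(B\cup B',\lambda')$-flat contraction, where $\lambda'=eH^{12/\gamma}(\lambda^2/\eta)^{2t}$.
\end{lemma}

\begin{proof}
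Write $m=m_{B\cup B'}$ and fix $a\in\Omega$. Let $y_1$ be column $a$ of $E_B$, and put $y_2=E_{B'}y_1$, $y_3=E_By_2$, and so on alternately. These vectors are nonnegative with $|y_l|_1\le1$, and
\[
\|y_{l+1}\|^2\le\langle y_l,y_{l+1}\rangle\le\|y_l\|^2 .
\]
Put $h_l=\max(1,m\|y_l\|^2)$. We claim that
\begin{equation}\label{eq:nash}
h_{l+1}\le H^3h_l^{1-\gamma/4}.
\end{equation}

Coordinates at which $y_l$ or $y_{l+1}$ is at most $1/N$ contribute at most $2/m$ to $\langle y_l,y_{l+1}\rangle$. Split the other coordinates into dyadic level sets $U=\{s<y_l\le2s\}$ and $U'=\{s'<y_{l+1}\le2s'\}$, at most $H/4$ of each kind. Each pair satisfies (\ref{eq:reg}) and contributes at most $4ss'|U\cap U'|$. We have $s|U|\le1$ and $s^2|U|\le h_l/m$, and the same bounds hold for $s',U'$. By symmetry we may assume $|U|\le|U'|$.

If $|U'|\ge mh_l^{-1/2}$, then $ss'|U\cap U'|\le s'\le h_l^{1/2}/m$. Otherwise (\ref{eq:reg}) gives $|U\cap U'|\le4H|U'|h_l^{-\gamma/2}$. Taking the geometric mean with $|U\cap U'|\le|U|$, we get
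\[
ss'|U\cap U'|\le2\sqrt H\,h_l^{1-\gamma/4}/m .
\]
Summing over the pairs proves (\ref{eq:nash}). Since $h_1\le p^b$, iteration gives $h_t\le eH^{12/\gamma}$.

Let $M=M_1M_2$. The entries of $(MM^*)^t$ are bounded in modulus by those of $\lambda^{4t}(E_BE_{B'})^tE_B$. The $(a,a)$ entry of $(E_BE_{B'})^tE_B$ is $\langle y_t,y_{t+1}\rangle$. Hence
\[
(MM^*)^t(a,a)\le\lambda^{4t}eH^{12/\gamma}/m .
\]
Exchanging $B$ and $B'$ gives the same bound for $(M^*M)^t$.

Let $M'=\sum_{\sigma_l>\eta}\sigma_lu_lu_l'^*$ be the truncated singular value decomposition of $M$. It is a contraction within $\eta$ of $M$. It equals $M$ times a spectral projection of $M^*M$, so it is block diagonal along the $(B\cup B')$-cells. The last display shows that $\sum_{\sigma_l>\eta}|u_l(a)|^2\le\lambda'/m$ for every $a$, and likewise for the $u'_l$. By Cauchy--Schwarz, $|M'(a,a')|\le\lambda'/m$.
\end{proof}

We now introduce weights $\mu\in[0,1]^\Omega$. With products of functions taken pointwise, define
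\[
V_A=\Big\{\mu\sum_{j\in A}w_j\cdot(\varphi_j\circ J_j):\ \varphi_j\in\mathbb R^p\Big\}\subset\mathbb R^\Omega,
\]
and let $Q_A$ be the orthogonal projection on $V_A$. This space is spanned by vectors supported on single $A$-cells, so $Q_A$ is block diagonal along those cells. Put $c_1=1$ and $c_i=c_{i-1}/(4i^2)$, and define recursively
\begin{equation}\label{eq:def}
P_A=\Big\{\Big(Q_A-c_{|A|}^{-1}\sum_{B\subsetneq A}P_B^2\Big)_+\Big\}^{1/2}.
\end{equation}
In particular $P_{\{j\}}=Q_{\{j\}}$, which has rank at most one on each $\{j\}$-cell. By induction, $P_A$ is block diagonal along the $A$-cells, $0\preceq P_A\preceq Q_A$, and
\begin{equation}\label{eq:frame}
c_{|A|}Q_A\preceq S_A:=\sum_{B\subset A}P_B^2\preceq2^{|A|}Q_A .
\end{equation}
Consequently, every $y\in V_A$ can be written as
\begin{equation}\label{eq:expand}
y=\sum_{B\subset A}P_Bx_B,\qquad\sum_{B\subset A}\|x_B\|^2\le\|y\|^2/c_{|A|}.
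\end{equation}
Indeed, take $x_B=P_BS_A^{-1}y$, with the inverse taken on $V_A$.

Thus $P_A$ supplies the directions in $V_A$ that the smaller sets do not represent stably. The next lemma shows that there are few such directions in each cell. Its proof is modelled on the localization argument for the HVZ theorem on many-body operators \cite[Chapter 3]{CFKS}. We use the existence of quasicentral approximate units \cite{Arv,AP}, in the following form.
\begin{quote}
Let $\mathfrak J$ be a closed two-sided ideal in a unital $C^*$-algebra, let $\mathcal Z$ be a finite subset of the algebra, and let $\eta>0$. There is $\phi\in\mathfrak J$ with $0\le\phi\le1$ such that $\|\phi z-z\phi\|\le\eta$ for all $z\in\mathcal Z$, and $\|(1-\phi)z\|\le\eta$ for all $z\in\mathcal Z\cap\mathfrak J$.
\end{quote}

\begin{lemma}\label{lem:rank}
For $2\le i\le k$ and moderate $\lambda\ge1$, there is a moderate $D_i(\lambda)$ with the following property. For any weights $\mu$, if $|A|=i$ and $P_B$ is $(B,\lambda)$-flat for all $B\subsetneq A$, then $P_A$ has rank at most $D_i(\lambda)$ on every $A$-cell.
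\end{lemma}

\begin{proof}
We may take $A=[i]$. Below, $B$ ranges over the nonempty proper subsets of $A$. We complexify all spaces, which does not change ranks. Put $\eta=\sqrt{c_{i-1}}/(10\,i\,2^i)$.

\medskip\noindent(\textbf{Step I}) \emph{A partition of unity.} Consider the universal unital $C^*$-algebra generated by positive contractions $z_B$. Let $\mathfrak J_j$ be the closed ideal generated by those $z_B$ with $j\in B$. Apply the quoted result, with tolerance $\eta/i$, to obtain $\phi_j\in\mathfrak J_j$. Define
\[
\psi_j=\phi_1\cdots\phi_{j-1}(1-\phi_j)\quad(1\le j\le i),\qquad\psi_0=\phi_1\cdots\phi_i .
\]
These elements have norm at most one and sum to $1$. For $j\ge1$,
\begin{equation}\label{eq:comm}
\|\psi_jz_B-z_B\psi_j\|\le\eta\ \text{ for all }B,\qquad\|\psi_jz_B\|\le\eta\ \text{ if }j\in B .
\end{equation}
Each $\phi_j$ is a limit of polynomials in which every monomial contains some $z_B$ with $j\in B$. Hence $\psi_0$ is within $\eta$ of a polynomial $\Theta$ in which every monomial $z_{B_1}\cdots z_{B_l}$ satisfies $B_1\cup\dots\cup B_l=A$. The polynomial $\Theta$ depends only on $i$.

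Substitute $P_B$ for $z_B$ and keep the notation $\psi_j$. Substitution does not increase norms. Apply Lemma \ref{lem:prod} repeatedly to each monomial of $\Theta$, with a sufficiently small tolerance depending only on $i$. This gives an $(A,\lambda')$-flat matrix $M$, with $\lambda'$ moderate, such that $\|\psi_0-M\|\le2\eta$.

Now restrict all matrices and spaces to one $A$-cell. There $M$ has Frobenius norm at most $\lambda'$, so at most $(\lambda'/\eta)^2$ of its singular values exceed $\eta$. Among tuples of vectors $x=(x_B)_B$, there is therefore a subspace $\mathcal X$ of codimension at most $D_i(\lambda):=2^i(\lambda'/\eta)^2$ on which
\begin{equation}\label{eq:psi0}
\|\psi_0x_B\|\le3\eta\|x\|\quad\text{for all }B .
\end{equation}
Here $\|x\|^2=\sum_B\|x_B\|^2$.

\medskip\noindent(\textbf{Step II}) \emph{Counting small singular values.} Put $Wx=\sum_BP_Bx_B$. Let $x\in\mathcal X$ be orthogonal to $\ker W$. We have the exact identity
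\begin{equation}\label{eq:split}
Wx=\sum_{j=1}^i\Big(\sum_{B\not\ni j}P_B\psi_jx_B\Big)+\sum_{j=1}^i\sum_{B\ni j}P_B\psi_jx_B+\sum_BP_B\psi_0x_B .
\end{equation}
The $j$-th bracket lies in $V_{A\setminus\{j\}}$. By (\ref{eq:comm}), it differs from $\psi_jWx$ by at most $2^i\eta\|x\|$. Each term of the other two sums lies in its own $V_B$. Its norm is at most $2\eta\|x\|$ in the second sum, by (\ref{eq:comm}), and at most $3\eta\|x\|$ in the third, by (\ref{eq:psi0}).

So every piece of (\ref{eq:split}) lies in the space of a proper subset of $A$, and the norms of the pieces sum to at most $i\|Wx\|+5\,i\,2^i\eta\|x\|$. Expand each piece by (\ref{eq:expand}) and add the expansions. This gives a tuple $x'$ with
\[
Wx'=Wx,\qquad\|x'\|\le\frac{i\|Wx\|}{\sqrt{c_{i-1}}}+\frac{\|x\|}2 .
\]
Since $x$ is orthogonal to $\ker W$, we have $\|x\|\le\|x'\|$. It follows that $\|Wx\|^2\ge c_i\|x\|^2$.

Therefore $W^*W$ has at most $D_i(\lambda)$ eigenvalues in $(0,c_i)$, and so does $WW^*=\sum_BP_B^2$. The range of $W$ contains every $V_{\{j\}}$, $j\in A$, so it equals $V_A$. By (\ref{eq:def}), the rank of $P_A$ is exactly the number of these eigenvalues.
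\end{proof}

Low rank does not imply flatness, so Lemma \ref{lem:rank} cannot yet be iterated. We obtain flatness by choosing the weights. Reducing leverage scores by downweighting a few rows is an idea of Cohen et al.\ \cite{Cohen}. Here the spaces to be flattened depend nonlinearly on the weights, and we use a fixed point argument.

\begin{lemma}\label{lem:weights}
There are a moderate $\lambda\ge H^{1/\gamma}$ and weights $\mu\in[0,1]^\Omega$, equal to one on at least half of $\Omega$, such that every $P_A$ is $(A,\lambda)$-flat and has rank at most $\lambda$ on each $A$-cell.
\end{lemma}

\begin{proof}
Put $\lambda_0=D_1=1$, and define successively
\[
\lambda_i=\max\{\lambda_{i-1},\,2^{k+1}H^{1/\gamma}D_i\},\qquad D_{i+1}=D_{i+1}(2\lambda_i).
\]
All these numbers are moderate. We prove the lemma with $\lambda=2\lambda_k$.

\medskip\noindent(\textbf{Step I}) \emph{Fixed points.} For strictly positive weights, let
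\[
\ell_A(a)=m_AP_A(a,a),\qquad\Psi(a)=\max_A\min\Big\{\Big(\frac{\ell_A(a)}{\lambda_{|A|}}-1\Big)_+,\ \frac1{|A|}\Big\}.
\]
The dimension of $V_A$ is the same for all such weights, so $Q_A$, $P_A$ and $\Psi$ are continuous in $\mu$. For every integer $s\ge1$, Brouwer's theorem gives a fixed point $\mu_s$ of the map $\mu\mapsto e^{-s\Psi}$ on $[e^{-s},1]^\Omega$. Pass to a subsequence along which all $Q_A(\mu_s)$ converge. Write $\ell_A^\infty$ and $\Psi^\infty$ for the resulting limits of $\ell_A$ and $\Psi$.

Put $\Omega_0=\Omega$, and $\Omega_i=\{\Psi^\infty<1/i\}$ for $1\le i\le k$. Let $\mu_s^i$ agree with $\mu_s$ on $\Omega_i$ and vanish elsewhere. By the definition of $\Psi$,
\begin{equation}\label{eq:level}
\ell_A^\infty(a)<2\lambda_{|A|}\quad\text{if }a\in\Omega_i\text{ and }|A|\le i .
\end{equation}

\medskip\noindent(\textbf{Step II}) \emph{Decoupling.} We claim that for every $A$ and every $a\in\Omega_i$, the value of $\ell_A(a)$ computed with the weights $\mu_s^i$ also tends to $\ell_A^\infty(a)$.

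If $a\in\Omega_i$ and $a'\notin\Omega_i$, then $\Psi^\infty(a)<\Psi^\infty(a')$, so $\mu_s(a')/\mu_s(a)\to0$. Write the unweighted space $V_A$ as a direct sum of $V'$ and $V''$, where $V''$ consists of its members that vanish on $\Omega_i$. Restriction to $\Omega_i$ is injective on the fixed space $V'$. Hence
\[
\|\mu_sy-\mu_s^iy\|\le o(1)\,\|\mu_s^iy\|\quad\text{uniformly in }y\in V'.
\]
The map $\mu_s^iy+\mu_sy''\mapsto\mu_s(y+y'')$ carries the orthogonal sum $\mu_s^iV'\oplus\mu_sV''$ onto $V_A(\mu_s)$, and it differs from the identity by $o(1)$. Thus $Q_A(\mu_s)$ is within $o(1)$ of the sum of $Q_A(\mu_s^i)$ and a projection supported outside $\Omega_i$. Formula (\ref{eq:def}) is continuous in the matrices $Q_B$ and respects direct sums. This proves the claim.

\medskip\noindent(\textbf{Step III}) \emph{Counting.} The entries of a positive semidefinite matrix are bounded by its largest diagonal entry. By (\ref{eq:level}) and Step II, for large $s$ the weights $\mu_s^i$ therefore make $P_B$ a $(B,2\lambda_i)$-flat matrix whenever $|B|\le i$.

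Let $|A|=i$ and use the weights $\mu_s^{i-1}$. Then $P_A$ has rank, and hence trace, at most $D_i$ on each cell. This follows from Lemma \ref{lem:rank} if $i\ge2$ and is immediate if $i=1$. There are at most $H^{1/\gamma}|\Omega|/m_A$ cells. Letting $s\to\infty$ gives
\[
\sum_{a\in\Omega_{i-1}}\ell_A^\infty(a)\le D_iH^{1/\gamma}|\Omega| .
\]
So at most $2^{-k-1}|\Omega|$ elements of $\Omega_{i-1}$ satisfy $\ell_A^\infty(a)\ge\lambda_i$.

Call $a$ good if $\ell_A^\infty(a)<\lambda_{|A|}$ for all $A$. If $a$ is not good, take a violating set $A$ of the smallest size $i$. Then $\Psi^\infty(a)\le1/i$, so $a\in\Omega_{i-1}$. Summing the preceding count over $A$ shows that at least half of the elements are good.

Good elements lie in $\Omega_k$ and have $\mu_s(a)=1$ for large $s$. Take $\mu=\mu_s^k$ with $s$ large. All $P_A$ are then flat as required, and Lemma \ref{lem:rank} bounds their ranks by $D_{|A|}\le\lambda$.
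\end{proof}

In the next two proofs we use the weights of Lemma \ref{lem:weights} and the vector-valued function
\[
y(a)=\mu(a)v_a,\qquad a\in\Omega .
\]
Each of its coordinates in an orthonormal basis belongs to $V_{[k]}$. Matrices act on $y$ coordinatewise, and $\|y\|^2=\sum_a\mu(a)^2$.

\section*{Proof of Theorem \ref{thm:features}}

\begin{proof}
Choose an orthonormal basis for the span of each group of $k$ covariates. There are at most $p^k$ basis vectors in all. It suffices to represent these, at the cost of a factor $k$ in $|\theta|_0$ and $|\theta|_1$. We proceed in rounds. Let $\cF$ consist of the $N$ basis vectors that are not yet represented.

By (\ref{eq:expand}), we can write $y=\sum_Ay_A$ with $y_A=P_Ax_A$ and $\sum_A\|y_A\|^2\le|\Omega|/c_k$. By Markov's inequality, at least $|\Omega|/4$ elements $a$ satisfy
\[
\mu(a)=1,\qquad v_a=\sum_Ay_A(a),\qquad\sum_A\|y_A(a)\|^2\le4/c_k .
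\]
As $a$ ranges over an $A$-cell, the vectors $y_A(a)$ span a space of dimension at most $\lambda$, by the rank bound on $P_A$. Add an orthonormal basis of each such space to the features. Each of the above $v_a$ then has an exact expansion with
\[
|\theta|_0\le2^k\lambda,\qquad|\theta|_1\le(2^{k+2}\lambda/c_k)^{1/2}.
\]

The number of features added is at most
\[
\sum_A\lambda\cdot\frac{\lambda|\Omega|}{m_A}\le\frac{2^k\lambda^2p^{1+\nu}|\Omega|}{N}.
\]
This is at most $2^{k+2}\lambda^2p^{1+\nu}/N$ per newly represented vector. Summing the harmonic series over all rounds, the total is at most $2^{k+2}\lambda^2p^{1+\nu}(1+k\log p)$. Since $\lambda$ is moderate, the theorem follows.
\end{proof}

\section*{Proof of Theorem \ref{thm:groups}}

\begin{proof}
Put
\begin{equation}\label{eq:tuning}
l_0=\lceil2^kc_k^{-1}\log(4/\delta)\rceil,\quad R=2(1+\lambda)^{l_0},\quad q=\lceil8Rp^{1+\nu}/\delta\rceil,\quad r=\lceil b\log_2p\rceil .
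\end{equation}
Say that a list \emph{covers} $v$ if $v$ is within $\delta$ of its hull of radius $R$.

\medskip\noindent(\textbf{Step I}) We show that if $q/4\le N\le p^b$, then some member of any family of $N$ $k$-combinations is covered by the others.

Let $M=2^{-k}S_{[k]}$ and $T=I-(I-M)^{l_0}$. By (\ref{eq:frame}), $\|y-Ty\|\le\delta\|y\|/4$. Since $0\preceq P_A^2\preceq P_A$, each $P_A^2$ is $(A,\lambda)$-flat. Thus $M$ has absolute row sums at most $\lambda$, and entries of modulus at most $\lambda p^{1+\nu}/N$. Expanding the power shows that the symmetric matrix $T$ has absolute row sums at most $R/2$, and entries of modulus at most $Rp^{1+\nu}/(2N)\le\delta/4$.

Let $T'$ be $T$ with its diagonal set to zero. Then $\|y-T'y\|\le\delta\|y\|/2$. Choose $a$ with probability proportional to $\mu(a)^2$, and put $\theta_{a'}=T'(a,a')\mu(a')/\mu(a)$. We have $\theta_a=0$ and
\[
\mathbb E\Big\|v_a-\sum_{a'}\theta_{a'}v_{a'}\Big\|^2\le\frac{\delta^2}4,\qquad
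\mathbb E|\theta|_1=\frac{\sum_{a,a'}|T'(a,a')|\mu(a)\mu(a')}{\sum_a\mu(a)^2}\le\frac R2 .
\]
By Markov's inequality, with probability at least $1/4$ the error is at most $\delta$ and $|\theta|_1\le R$.

\medskip\noindent(\textbf{Step II}) We now sample in the manner of Clarkson \cite{Clarkson}. In any family of size at most $p^b$, fewer than $q/4$ members fail to be covered by the others. Otherwise Step I, applied to those members alone, gives a contradiction.

Draw $q+1$ members at random without replacement. By exchangeability, the last is not covered by the first $q$ with probability at most $1/4$. So moving $q$ random members to the list and discarding all covered members leaves, in expectation, at most a quarter of the family. If at most $q$ members remain, all are moved. After $r$ rounds, some member remains with probability at most $p^b4^{-r}\le1/p$. The list has at most $qr$ members.

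Apply this to the orthonormal bases used for Theorem \ref{thm:features}, with $\delta/\sqrt k$ in place of $\delta$. Every $k$-combination is then within $\delta$ of the hull of radius $\sqrt k\,R$. Since $\lambda$ is moderate and $l_0=O(\log(1/\delta))$, we have $\sqrt k\,R\le\delta^{-G}$ and $qr\le\delta^{-G}p^{1+\nu}$ when $C_k$ is large.

For the last assertion take $\delta=1/2$. If $\|v-g\|\le1/2$ with $g\in\hull_{2^G}(\cL)$, then $\langle v,g\rangle\ge1/2$. Hence $|\langle v,u\rangle|\ge2^{-G-1}$ for some $u\in\cL$.
\end{proof}

\section*{Proof of Theorem \ref{thm:screen}}

\begin{proof}
Take $\delta=\rho/(7\sqrt k)$, and take $R,q,r$ from (\ref{eq:tuning}). Let $\pi_k>0$ be the probability that a uniform unit vector in $\mathbb R^k$ is within $1/(2\sqrt k)$ of a given unit vector. Take $n_0=\lceil(k+2)\pi_k^{-1}\log p\rceil$. We choose $b$ so that $n_0p^k\le p^b$.

\medskip\noindent(\textbf{Step I}) \emph{Candidates.} Fix a group $J$ and an orthonormal basis of its span. In these coordinates the observations are spherically symmetric. The candidate orthogonal to $k-1$ of them is therefore uniform on the sphere, up to sign.

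Except with probability $kp^k(1-\pi_k)^{n_0}\le1/p$, every basis vector of every group is within $1/(2\sqrt k)$ of a candidate of that group or its negative. These $k$ vectors form a matrix within $1/2$ of the identity in operator norm. Since $\|g^*\|\le1$, Assumption 1 then shows that $g^*$ is a linear combination of candidates with $\ell_1$ norm at most $2\sqrt k$.

\medskip\noindent(\textbf{Step II}) \emph{Accuracy of the fits.} For $n'$ observations, Hoeffding's inequality for U-statistics \cite{Hoeffding} gives
\begin{equation}\label{eq:hoeff}
\mathbb P(|\hat\tau-\tau|>x)\le2\exp(-\lfloor n'/2\rfloor x^2/2).
\end{equation}
For large $C_k$, the batches use at most $n/2$ observations. Condition on them and take a union bound. With probability at least $1-1/p$, all inner products among the candidates and $\tilde Y$ are estimated with error at most $\eta=O(\sqrt{\log p/n})$. Since $n\ge\rho^{-G}$, we have $32kR^2\eta\le\delta^2$ when $C_k$ is large.

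Consider a greedy fit of $v$ with radius $R'\in\{R,2\sqrt k\,R\}$. Let $g^\circ$ be the point of $\hull_{R'}(\cL)$ nearest to $v$. The scores have error at most $2R'\eta$, so
\[
\langle v-g_l,R'u_l\rangle\ge\langle v-g_l,g^\circ\rangle-4R'^2\eta .
\]
Put $\Delta_l=\|v-g_l\|^2-\|v-g^\circ\|^2$ and $\alpha_l=2/(l+2)$. Convexity gives $2\langle v-g_l,g^\circ-g_l\rangle\ge\Delta_l$. Expanding the square, we obtain
\[
\Delta_{l+1}\le(1-\alpha_l)\Delta_l+8\alpha_lR'^2\eta+4\alpha_l^2R'^2 .
\]
By induction, $\Delta_l\le16R'^2/(l+2)+8R'^2\eta$ for $l\ge1$. At termination $\Delta_l\le2\delta^2$. The estimate of $\|v-g_l\|^2$ has error at most $4R'^2\eta\le\delta^2/2$.

\medskip\noindent(\textbf{Step III}) \emph{Sure screening.} By Step II, the procedure discards every covered candidate, and every discarded candidate is within $3\delta$ of $\hull_R(\cL)$. By Step II of the preceding proof, no candidate remains after $r$ rounds, except with probability $1/p$.

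Step I now shows that $g^*$ is within $6\sqrt k\,\delta$ of $\hull_{2\sqrt kR}(\cL)$. Since $\tilde Y-g^*$ is orthogonal to the covariates, the greedy fit $g$ of $\tilde Y$ satisfies
\[
\|g-g^*\|^2\le36k\delta^2+2\delta^2<\rho^2 .
\]
If some $j\in\cM_*$ were missing from $\hat\cM$, we would have $\|g-g^*\|\ge|\beta_j|d_j\ge\rho$. Hence $\cM_*\subset\hat\cM$, with total failure probability at most $3/p$.

Let $l_1=\lceil64kR^2/\delta^2\rceil$. We have $|\hat\cM|\le kl_1$ and $|\cL|\le qr$. For large $C_k$,
\[
kl_1\le\rho^{-G/2},\qquad l_1qr\le\rho^{-G}p^{1+\nu}\le np^{1+\nu},\qquad rn_0\le n .
\]
A fit uses $O(l_1qr)$ Kendall statistics, each costing $O(n^2)$ operations. Constructing the list uses at most $rn_0p^k$ fits. This gives the stated costs.
\end{proof}

\section*{Proof of Theorem \ref{thm:known}}

\begin{proof}
By (\ref{eq:hoeff}), with probability at least $1-1/p$ every $\langle\tilde Y,z_l\rangle=\langle g^*,z_l\rangle$ is estimated with error at most $\eta=O(\sqrt{(G+\log p)/n})$. On the feasible set, the objective then differs from $\|\sum_l\theta_lz_l-g^*\|^2-\|g^*\|^2$ by at most $2e^G\eta$. By Theorem \ref{thm:features}, some feasible $\theta$ represents $g^*$ exactly. Hence $\|\hat g-g^*\|^2\le4e^G\eta$.

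Since $\log p\le e^{G/2}$ and $n\ge e^{3G}\rho^{-4}$, this bound is less than $\rho^2/4$ when $C_k$ is large. The last assertion follows from $|\hat\beta_j-\beta_j|d_j\le\|\hat g-g^*\|$.
\end{proof}

\section*{Proof of Theorem \ref{thm:hard}}

\begin{proof}
The Exponential Time Hypothesis and the sparsification lemma \cite{IPZ} give $c_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{c_0m})$. We use a standard grouping reduction; see \cite{GV} for related hardness results on sparse regression.

Divide the clauses into $k-1$ blocks of size at most $\lceil m/(k-1)\rceil$. Take orthonormal vectors $e_0,\dots,e_{k-1}$, together with a further orthonormal vector $e_{z,i,i'}$ for each pair of blocks $i<i'$ and each Boolean variable $z$ that they share. For each satisfying assignment $\alpha$ of block $i$, with values $\pm1$, create the covariate
\[
X_{i,\alpha}=e_i+\sum_{z,\,i'>i}\alpha_ze_{z,i,i'}-\sum_{z,\,i'<i}\alpha_ze_{z,i',i}.
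\]
Put $\bar e=e_1+\dots+e_{k-1}$, and add the covariate $X_0=\bar e+e_0/(2p)$. Here $p=O(2^{3m/(k-1)})$ is the total number of covariates. Their Gram matrix is the input to the algorithm.

If the formula is satisfiable, the $k-1$ covariates of a satisfying assignment sum to $\bar e$. So $e_0$ is a $k$-combination.

A group without $X_0$ is orthogonal to $e_0$. Consider a group consisting of $X_0$ and at most $k-1$ other covariates that do not form a satisfying assignment. If some block is missing, the distance from $\bar e$ to the span of those other covariates is at least one. Otherwise there is one covariate per block, and two of them disagree on a shared variable. If these two have coefficients $w$ and $w'$, the squared residual is at least
\[
(1-w)^2+(1-w')^2+(w+w')^2\ge4/3 .
\]
In both cases the canonical correlation of the group with $e_0$ is at most $1/(2p)$.

A valid list therefore contains a satisfying assignment whenever one exists. Take $c=c_0/7$ and $k\ge\max(2,2/c)$. Forming the Gram matrix, running the algorithm and checking its output would decide satisfiability in time $2^{6cm}m^{O(1)}$. This is a contradiction.
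\end{proof}

\end{document}
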